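# Aggregated Stochastic DCA: sharp limits on forgetting, with applications to Online Stochastic DCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online stochastic DCA waits for a fresh batch before each iteration, and so forgets old data quickly. We determine how much of this ability survives when the algorithm iterates once per sample on a deterministically weighted average of past samples, with subgradients recomputed at the current point. The sample DC components are bounded and Lipschitz on a compact convex set, and one of them is strongly convex. The memory $n_k$ after $k$ samples is nondecreasing, unbounded, and grows by at most one per step.

With a sliding window, all limit points are almost surely critical for every such problem if and only if $\sum_k n_k^{-4/3}<\infty$. With exponential or triangular weights, the exact condition is $\sum_k n_k^{-3/2}<\infty$, and no weighting of the last $n_k$ samples does better. The counterexamples have dimension 11, two-point noise and a deterministic first DC component; they depend on the weights. In particular, memory $O(k^{2/3})$ is never enough for these schemes, whereas online stochastic DCA with an exact first component is known to work with memory $k^{1/2+\varepsilon}$.

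## 1 Introduction

We study the stochastic DC (difference of convex functions) program

$$\min_{w\in S}\{F(w)=G(w)-H(w)\},\qquad G(w)=\mathbb E\,g(w,Z),\quad H(w)=\mathbb E\,h(w,Z),\tag{1}$$

where $S\subset\mathbb R^m$ is nonempty, compact and convex, and $g(\cdot,z)$, $h(\cdot,z)$ are convex and possibly nonsmooth. Independent copies $Z_1,Z_2,\dots$ of $Z$ arrive as a stream.

Le Thi, Luu and Pham Dinh [1] introduced online stochastic DCA (osDCA) for (1). It collects a fresh batch, performs one iteration of the DC algorithm (DCA) on it, and discards it. For batch sizes that grow fast enough, they proved that almost surely:

- **(C1)** $F(w^k)$ converges;
- **(C2)** $\sum_k\|w^{k+1}-w^k\|^2<\infty$;
- **(C3)** every limit point of $\{w^k\}$ is a critical point of $G-H$.

In [1, Remark 2], they argue informally that schemes which aggregate old samples adapt poorly to a change of distribution, and they support this by an experiment. The experiment gives equal weight to the whole past. An aggregated scheme can also forget, for example through a sliding window. It would then seem to improve on osDCA, since it uses only recent data and never waits for a batch. We ask how far (C1)–(C3) extend in this direction.

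The closest earlier work is that of Le Thi, Huynh, Pham Dinh and Luu [2], whose aggregated schemes shrink all old weights by a common factor at each step. For polynomially growing memory $n_k$, their weight condition, (3.10) in the arXiv version, amounts to $\sum_k n_k^{-3/2}\sqrt{\log n_k}<\infty$. Mairal [6] and Lyu [7] give sufficient weight conditions for a different type of method, which averages old surrogates. Ye, Cui and Wang [3] extend the fresh-batch approach to time-varying distributions. Variance reduction [4] and momentum [5] give complexity bounds when the sampled part of $H$ is smooth, and [5] also exhibits an error floor at a fixed batch size. We know of no earlier sharp necessary condition for aggregated DCA with memory tending to infinity.

*Paper's contribution.* Under Assumption 1 below, we prove the following for schemes that iterate once per sample and recompute subgradients at the current point.

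1. If $\sum_k n_k^{-3/2}=\infty$, every weighting of the last $n_k$ samples admits a problem on which (C1), (C2) and (C3) all fail almost surely. The same holds for every *forgetting rule* with memory $n_k$, a class defined in Section 3.2.
2. For the sliding window, this failure already occurs when $\sum_k n_k^{-4/3}=\infty$.
3. Both bounds are exact. The condition $\sum_k n_k^{-4/3}<\infty$ suffices for every forgetting rule. The condition $\sum_k n_k^{-3/2}<\infty$ suffices for exponential and triangular weights.

Thus the sliding window is a worst forgetting rule, and exponential forgetting is a best one. The sufficiency of the exponent $3/2$ follows the argument of [2, 6] and is included for completeness. The new results are the lower bounds and the sufficiency of $4/3$.

The exponent $4/3$ has a simple explanation. The samples about to leave a window of length $n$ have already been seen. Over $\ell$ steps, the sampling error therefore has a predictable change of order $\sqrt\ell/n$. Moving a unit distance in $\ell$ DCA steps costs a descent of order $1/\ell$. The two balance at $\ell=n^{2/3}$, which allows $F$ to rise by $n^{-4/3}$ per step. Our main tool, Lemma 2, builds a DC program whose iterates collect such gains.

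Several ingredients have precedents. Functions with an interval of critical values go back to Whitney [8], and pathological examples for subgradient methods appear in [9, 10]. Testing a process by predictable trading comes from semimartingale theory [11]; see [12] for moving averages. Storing samples in the iterate is a device from generalization lower bounds [13]. The dyadic summation in Theorem 1 is Young's argument [14].

## 2 Preliminaries

### 2.1 Outline of DC programming and DCA

As in [1], convex functions on $S$ are extended by $+\infty$ outside $S$. A point $w$ is *critical* for $G-H$ if $\partial G(w)\cap\partial H(w)\ne\emptyset$.

A DCA step from $w$ chooses $t\in\partial H(w)$ and a minimizer $w^+$ of $G-\langle t,\cdot\rangle$, so that $t\in\partial G(w^+)$. If $G$ and $H$ have strong convexity constants with sum $\rho$, the two subgradient inequalities give [15]

$$(G-H)(w^+)\le (G-H)(w)-\tfrac\rho2\|w^+-w\|^2.\tag{2}$$

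### 2.2 Some tools from probability theory

**(P1)** Let $X$ be a sum of martingale differences bounded by constants $c_i$. Alternatively, let $X$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable changes. In both cases [16],
$$\mathbb P(|X-\mathbb EX|\ge x)\le2\exp\Big(-x^2\big/\big(2\textstyle\sum_i c_i^2\big)\Big).$$

**(P2)** A linear combination $X$ of independent uniform signs with variance $\sigma^2$ satisfies $\mathbb EX^4\le3\sigma^4$. Symmetry and the Hölder and Paley–Zygmund inequalities then give $\mathbb EX_+\ge\sigma/4$ and $\mathbb P(X\ge\sigma/2)\ge3/32$.

**(P3)** Let $U$ be a continuous random field on a cube in $\mathbb R^m$ with $\mathbb E|U(w)-U(w')|^{q}\le C\|w-w'\|^q$. For $0<\gamma<1-m/q$, the $q$-th moment of its $\gamma$-Hölder seminorm is bounded in terms of $C,q,\gamma$ and the cube. This is Kolmogorov's criterion [17, Theorem I.2.1].

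## 3 Aggregated Stochastic DCA for solving (1)

### 3.1 Problem setting

**Assumption 1.** The functions $g,h$ are Borel. There are constants $L$ and $\rho_g,\rho_h\ge0$, with $\rho:=\rho_g+\rho_h>0$, such that for all $z$ in the support of $Z$:

1. $g(\cdot,z)$ and $h(\cdot,z)$ are $L$-Lipschitz and bounded in absolute value by $L$ on $S$;
2. $g(\cdot,z)-\frac{\rho_g}2\|\cdot\|^2$ and $h(\cdot,z)-\frac{\rho_h}2\|\cdot\|^2$ are convex on $S$;
3. a given Borel selector $\tau(w,z)\in\partial_wh(w,z)$ satisfies $\|\tau(w,z)\|\le L$ on $S$.

This implies Assumptions 1 and 2 of [1], with any Rademacher exponent $\alpha<1/2$ (Case 1 there).

### 3.2 Aggregated Stochastic DCA schemes

Fix deterministic weights $a_{k,i}\ge0$ with $\sum_{i=1}^ka_{k,i}=1$, and put $a_{k,i}=0$ for $i\notin\{1,\dots,k\}$. Write
$$G_k=\sum_ia_{k,i}\,g(\cdot,Z_i),\qquad H_k=\sum_ia_{k,i}\,h(\cdot,Z_i),\qquad F_k=G_k-H_k.$$

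> **Algorithm 1 (Aggregated Stochastic DCA).** Choose $w^1\in S$. For $k=1,2,\dots$:
>
> 1. Receive $Z_k$.
> 2. Compute $t^k=\sum_i a_{k,i}\,\tau(w^k,Z_i)$.
> 3. Choose $w^{k+1}\in\arg\min_{w\in S}\{G_k(w)-\langle t^k,w\rangle\}$, measurably in $Z_1,\dots,Z_k$.

Throughout, the *memory* $\{n_k\}$ is a sequence of integers with
$$n_1=1,\qquad n_k\le n_{k+1}\le n_k+1,\qquad n_k\to\infty.$$
For an integer $A\ge1$, consider the following conditions, required for all $k$.

- **(W1)** $a_{k+1,i}\le a_{k,i}\le A/n_k$ for $i\le k$.
- **(W2)** $\sum_{i>k-An_k}a_{k,i}\ge2/3$.
- **(W3)** $a_{k,i}-a_{k+1,i}\le A/n_k^2$ for $i\le k$.

Weights satisfying (W1) and (W2) for some $A$ form a *forgetting rule with memory $n_k$*. The rule is *gradual* if (W3) also holds. We have three examples in mind, all with $A=4$.

**Case 1. Sliding window.** Take $a_{k,i}=1/n_k$ for $k-n_k<i\le k$. This is a forgetting rule because $n_k$ and $k-n_k$ are nondecreasing.

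**Case 2. Triangular window.** Take $a_{k,i}=2(i-k+n_k)_+/(n_k(n_k+1))$ for $i\le k$. Checking $n_{k+1}=n_k$ and $n_{k+1}=n_k+1$ separately shows that this is a gradual rule.

**Case 3. Exponential forgetting.** Take $a_{k,k}=1/n_k$ and $a_{k,i}=(1-1/n_k)a_{k-1,i}$ for $i<k$. Induction gives $a_{k,i}\le1/n_k$, hence (W1) and (W3). The indices $i\le k-4n_k$ carry mass at most $e^{-4}$, hence (W2).

We divide time into *stages* $E_r=\{k:8^r\le n_k<8^{r+1}\}$, which are finite intervals. Within stage $r$ we always write
$$N=8^r,\qquad \ell=4^r=N^{2/3},\qquad\text{so that}\quad \sqrt\ell/N=1/\ell.$$
For $\beta>0$, the series $\sum_kn_k^{-\beta}$ converges exactly when $\sum_r|E_r|N^{-\beta}$ does. Every negative power of $N$ is summable over $r$. Positive constants $c,C$ may change from line to line and do not depend on $k$ or $r$.

**Theorem 1.** *Let Assumption 1 and (W1) hold. Suppose that either*

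*(a) $\sum_kn_k^{-4/3}<\infty$, or*

*(b) (W3) holds and $\sum_kn_k^{-3/2}<\infty$.*

*Then the iterates of Algorithm 1 satisfy (C1)–(C3) almost surely.*

Put $\delta_i=g(\cdot,Z_i)-h(\cdot,Z_i)-F$. These functions are independent, centered, $4L$-Lipschitz and bounded by $4L$. Let $\|U\|_*$ be the sum of the supremum norm and the $\frac23$-Hölder seminorm of $U$ on $S$.

**Lemma 1.** *For finitely many deterministic coefficients $c_i$, we have $\mathbb E\|\sum_ic_i\delta_i\|_*^2\le C\sum_ic_i^2$, where $C$ depends only on $L$ and $S$.*

*Proof.* Normalize $\sum_i c_i^2=1$. Extend $U=\sum_ic_i\delta_i$ to a cube containing $S$ by composing it with the projection onto $S$. With $q=4m$, (P1) gives $\mathbb E|U(w)|^q\le C$ and $\mathbb E|U(w)-U(w')|^q\le C\|w-w'\|^q$. Now apply (P3), noting that $2/3<1-m/q$. ∎

*Proof of Theorem 1.*

**1. A descent inequality.** Let
$$Y_k=F_k(w^k),\qquad d_k=\|w^k-w^{k-1}\|,\qquad U_k=\sum_{i<k}(a_{k-1,i}-a_{k,i})\delta_i.$$
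The coefficients of $U_k$ are nonnegative and sum to $a_{k,k}$. Since $F_k-F_{k-1}=a_{k,k}\delta_k-U_k$, inequality (2) for $F_{k-1}$ gives

$$Y_k\le Y_{k-1}-\tfrac\rho2d_k^2+a_{k,k}\delta_k(w^k)-U_k(w^k).\tag{3}$$

The point $w^k$ depends only on $Z_1,\dots,Z_{k-1}$, and $\sum_k a_{k,k}^2<\infty$. Thus $\sum_ka_{k,k}\delta_k(w^k)$ is an $L^2$-bounded martingale, and it converges almost surely.

**2. The series $\sum_kU_k(w^k)$ converges almost surely.** In case (b), the squared coefficients of $U_k$ sum to at most $A^2/n_{k-1}^3$. Lemma 1 then gives $\sum_k\mathbb E\|U_k\|_*<\infty$.

In case (a), let $I\subset E_r$ be an interval, with $r\ge1$, and put $U_I=\sum_{k\in I}U_k$. By telescoping, each coefficient of $U_I$ lies in $[0,2A/N]$. Their sum is at most $A|I|/N$. Therefore

$$\mathbb E\|U_I\|_*^2\le C|I|/N^2,\qquad \sum_{k\in I}|U_k(w^k)|\le4LA|I|/N.\tag{4}$$

Cut $E_r$ into blocks of length $\ell$ and one shorter remainder. Write $w_I=w^{\min I}$ and $Q_I=\sum_{k\in I}\mathbb E\,d_k^2$. Repeatedly halving a block $B$ gives
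$$\sum_{k\in B}U_k(w^k)=U_B(w_B)+\sum_I\big[U_{I^+}(w_{I^+})-U_{I^+}(w_I)\big].$$
Here $I$ ranges over the dyadic subintervals of $B$ of length at least 2, and $I^+$ is the right half of $I$.

If $|I|=j$, then $\mathbb E\|w_{I^+}-w_I\|^2\le jQ_I$. By (4) and the Cauchy–Schwarz and Jensen inequalities, the term indexed by $I$ has expected absolute value at most $Cj^{1/2}N^{-1}(jQ_I)^{1/3}$. By concavity, the $\ell/j$ intervals of length $j$ contribute at most $Cj^{1/6}\ell^{2/3}N^{-1}Q_B^{1/3}$. Summing over $j=2,4,\dots,\ell$, we obtain

$$\mathbb E\Big|\sum_{k\in B}U_k(w^k)\Big|\le\frac C\ell+C\ell^{-2/3}Q_B^{1/3}\le\frac{C'}\ell+\frac\rho4Q_B.\tag{5}$$

The sum of $1/\ell$ over all blocks is at most $\sum_r|E_r|N^{-4/3}<\infty$. By (4), the remainder of stage $r$ contributes at most $CN^{-1/3}$, which is also summable.

Sum (3) up to the end of a stage and take expectations. Since $|Y_k|\le2L$, we get
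$$\frac\rho2\sum\mathbb E\,d_k^2\le C+\frac\rho4\sum\mathbb E\,d_k^2.$$
Hence $\sum_k\mathbb E\,d_k^2<\infty$. By (5), the block sums are absolutely summable almost surely. Partial sums inside a block are at most $CN^{-1/3}$ in absolute value, so the whole series converges.

**3. Conclusion.** By (3), the sequence
$$Y_k+\frac\rho2\sum_{j=2}^kd_j^2-\sum_{j=2}^k\big(a_{j,j}\delta_j(w^j)-U_j(w^j)\big)$$
is nonincreasing. The last sum converges and $Y_k$ is bounded. This proves (C2) and the convergence of $Y_k$.

We have $\sum_ia_{k,i}^2\le A/n_k$, and $\sum_ke^{-cn_k}<\infty$ for every $c>0$. By (P1) and the Borel–Cantelli lemma, $G_k\to G$ and $H_k\to H$ almost surely on a countable dense subset of $S$. The common Lipschitz constant makes the convergence uniform. This gives (C1).

Finally, suppose that $w^k\to\bar w$ along a subsequence. Then $w^{k+1}\to\bar w$ along it, and we may assume that $t^k\to\bar t$. Passing to the limit in the inequalities that express $t^k\in\partial H_k(w^k)\cap\partial G_k(w^{k+1})$ gives $\bar t\in\partial H(\bar w)\cap\partial G(\bar w)$. ∎

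### 3.3 Lower bounds

**Theorem 2.** *Suppose that one of the following holds.*

*(a) $\sum_kn_k^{-3/2}=\infty$, and $a_{k,i}=0$ for $i\le k-n_k$. The weights are otherwise arbitrary.*

*(b) $\sum_kn_k^{-3/2}=\infty$, and the weights form a forgetting rule with memory $n_k$.*

*(c) $\sum_kn_k^{-4/3}=\infty$, and the weights are those of the sliding window.*

*Then there are a problem satisfying Assumption 1 and a starting point for which, almost surely, (C1), (C2) and (C3) all fail for Algorithm 1.*

*In this problem $m=11$, $Z$ is uniform on $\{-1,1\}$, and $g$ does not depend on $z$. Moreover, $h(\cdot,z)$ extends to a finite convex function on $\mathbb R^{11}$ that is differentiable at every iterate, with gradient $\tau$.*

The last property shows that the failure is not caused by tie-breaking. We reduce the theorem to a game and then give winning strategies. From now on, the $Z_i$ are uniform signs and
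$$\xi_k=\sum_ia_{k,i}Z_i\in[-1,1].$$

#### 3.3.1 A transfer game

We first need a bounded map $\Gamma:[-8,8)\to\mathbb R^3$ with

$$\Gamma(0)=0,\qquad\tfrac12\|\Gamma(b)-\Gamma(b')\|^2\ge|b-b'|.\tag{6}$$

Fix a base-8 expansion of $(b+8)/16$. Identify the eight digits with $\{0,1\}^3$, and let $\sigma_j(b)$ be the $j$-th digit. Set
$$\Gamma(b)=50\sum_{j\ge1}(2/5)^j\big(\sigma_j(b)-\sigma_j(0)\big).$$
If the expansions for $b$ and $b'$ first differ in place $j$, then $|b-b'|\le128\cdot8^{-j}$. Some coordinate of $\Gamma(b)-\Gamma(b')$ then has absolute value at least $\frac{50}3(2/5)^j$. This proves (6).

An *ordinary label* is a pair $\lambda=(b,p)$ with $b\in[-8,8)$ and $p\in\Pi=\{0\}\cup\{1,\frac12,\frac14,\dots\}$. Its position and value are
$$P_\lambda=(\Gamma(b),p)\in\mathbb R^4,\qquad v_\lambda=b-p^2/6.$$
There is one further label $*$, with $P_*=(0,0,0,-1)$ and $v_*=1$. The *moves* are
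$$(b,p)\to(b,p),\qquad(b,p)\to(b,2p)\ \text{ for }p\le\tfrac12,\qquad *\to(0,0).$$
Define $\operatorname{cost}(\kappa,\lambda)=v_\lambda+\frac12\|P_\lambda-P_\kappa\|^2$. We claim that

$$\text{if }\kappa\to\lambda\text{ is a move, then }\lambda\text{ minimizes }\operatorname{cost}(\kappa,\cdot).\tag{7}$$

For $\kappa=(b,p)$ and $\lambda=(b',p')$,
$$\operatorname{cost}(\kappa,\lambda)-v_\kappa=\Big[b'-b+\tfrac12\|\Gamma(b')-\Gamma(b)\|^2\Big]+\tfrac13(p'-p)(p'-2p).$$
Both terms are nonnegative, and both vanish for a move. Also $\operatorname{cost}(\kappa,*)\ge1+|b|\ge v_\kappa$. Finally,
$$\operatorname{cost}(*,(b,p))\ge b+|b|-\tfrac16p^2+\tfrac12(1+p)^2\ge\tfrac12=\operatorname{cost}(*,(0,0)),$$
while $\operatorname{cost}(*,*)=1$. This proves (7).

The game has two *accounts*, numbered 0 and 1, with masses $\mu_0=1-s$ and $\mu_1=s$. An account is *empty* if its mass is 0 and *full* if its mass is 1. Each account carries a label. Initially $s_1=0$ and $\lambda_0^0=\lambda_0^1=(-2,0)$.

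In round $k$, a player who knows the history $(\xi_1,\dots,\xi_{k-1})$ chooses labels $\lambda_k^0,\lambda_k^1$. An empty account may receive any label. The label of a nonempty account must follow a move. Then

$$s_{k+1}=\operatorname{proj}_{[0,1]}\big(s_k+\xi_k+v_{\lambda_k^0}-v_{\lambda_k^1}\big).\tag{8}$$

A *strategy* specifies a legal choice for every possible history. The *level* is the value of the account that was full most recently. We use two standard operations.

- **Idling.** If a full account has an ordinary label of value at most 6, keep that label and give $(7,0)$ to the empty account. By (8), $s$ does not change.
- **Resetting.** If account 0 is full with value at least 3, keep its label and give $*$ to account 1. Then $s$ jumps to 1. In the next round, give $(0,0)$ to account 1 and $(-2,0)$ to account 0. Then $s$ jumps back to 0, and the level is $-2$.

**Lemma 2.** *If some strategy resets infinitely often almost surely, then the conclusion of Theorem 2 holds.*

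*Proof.*

**1. Encoding the history.** For $\theta\in(\frac14,\frac12)$, put
$$u_k=\theta^{k-1},\qquad y_k=\sum_{i<k}\theta^{k-1-i}\xi_i\in[-2,2].$$
There are finitely many histories of each length. Choose $\theta$ outside the roots of countably many nonzero polynomials, so that distinct histories of equal length give distinct $y_k$. The points $(u_k,y_k)$ associated with the histories $\eta$ are then distinct, and each is isolated among them.

Surround these points by pairwise disjoint discs. Choose smooth functions $\varphi_\eta\ge0$, each supported in its disc and equal to a positive constant near the center. Scale them so that $\sum_\eta\|\varphi_\eta\|_{C^2}\le1/100$. Let $\psi^j_\lambda$ be the sum of the $\varphi_\eta$ over those histories after which the strategy gives label $\lambda$ to account $j$.

**2. The DC program.** Write $w=(x^0,x^1,s,u,y)\in\mathbb R^4\times\mathbb R^4\times\mathbb R^3$, and let $R=1+\sup_\lambda\|P_\lambda\|$. With $\mu_0=1-s$, $\mu_1=s$ and $0/0=0$, define
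$$S=\{w:\ 0\le s\le1,\ \ \|x^j\|\le R\mu_j\ (j=0,1),\ \ 0\le u\le1,\ \ |y|\le2\},$$
$$g(w)=\sum_{j=0}^1\frac{\|x^j\|^2}{2\mu_j}+\frac{s^2+u^2+y^2}2,\qquad h(w,z)=\Phi_0(w)+\Phi_1(w)+\frac{s^2}2+z(s+y),$$
where
$$\Phi_j(w)=\sup_\lambda\Big\{\langle P_\lambda,x^j\rangle-\mu_j\big(v_\lambda+\tfrac12\|P_\lambda\|^2\big)+\psi^j_\lambda(u,y)+\tfrac\theta4(u^2+y^2)\Big\}.$$

The set $S$ is compact and convex. The function $g$ is continuous on $S$ and has bounded gradient in its interior, so it is Lipschitz. In the interior, its second derivative in a direction $\dot w$ is
$$\sum_j\frac1{\mu_j}\Big\|\dot x^j-\dot\mu_j\frac{x^j}{\mu_j}\Big\|^2+\dot s^2+\dot u^2+\dot y^2.$$
This is at least $c\|\dot w\|^2$, because $\mu_j\le1$, $|\dot\mu_j|=|\dot s|$ and $\|x^j/\mu_j\|\le R$. Thus $g$ is strongly convex on $S$.

Each function in the supremum is convex, since $\theta/2>1/100$. Hence $h(\cdot,z)$ is finite and convex on $\mathbb R^{11}$. Let $\tau$ be its least-norm subgradient, which is Borel and bounded on $S$. Assumption 1 holds.

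**3. The algorithm plays the game.** We show by induction that
$$w^k=\big((1-s_k)P_{\lambda^0_{k-1}},\ s_kP_{\lambda^1_{k-1}},\ s_k,\ u_k,\ y_k\big).$$
For $k=1$, this defines the starting point.

Fix $j$ and put $\kappa=\lambda^j_{k-1}$. At $w^k$, the first two terms in the supremum defining $\Phi_j$ equal
$$\mu_j\big(\tfrac12\|P_\kappa\|^2-\operatorname{cost}(\kappa,\lambda)\big).$$
The chosen label $\lambda^j_k$ maximizes this expression, either because $\mu_j=0$ or by (7). Near $(u_k,y_k)$, the function $\psi^j_\lambda$ is a positive constant for the chosen label and zero for all others. Positions and values are bounded, so $\Phi_j$ coincides near $w^k$ with the piece of the chosen label. In particular, $h(\cdot,z)$ is differentiable at $w^k$.

Up to a constant, the objective in step 3 of Algorithm 1 is therefore
$$\sum_j\Big(\frac{\|x^j-\mu_jP_{\lambda^j_k}\|^2}{2\mu_j}+\mu_jv_{\lambda^j_k}\Big)+\frac{(s-s_k-\xi_k)^2+(u-\theta u_k)^2+(y-\theta y_k-\xi_k)^2}2.$$
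Its unique minimizer on $S$ has $x^j=\mu_jP_{\lambda_k^j}$, $(u,y)=(u_{k+1},y_{k+1})$, and $s$ given by (8). This completes the induction.

**4. The three conclusions fail.** Every reset contains a step of length at least 1, so (C2) fails.

If account 0 is full with an ordinary label of value $V$, step 3 gives
$$F(w^k)=V+\tfrac{1-\theta}2(u_k^2+y_k^2)-2\varphi_\eta(u_k,y_k)\in\big[V-\tfrac1{50},\,V+\tfrac{15}8\big].$$
Thus $F>2$ just before each reset and $F<0$ just after it. So (C1) fails.

The iterates in the middle of the resets have a limit point $\bar w=(0,P_*,1,0,\bar y)$. Let $e$ be the unit vector along the last coordinate of $x^1$. For small $|t|$, we have $\bar w+te\in S$ and
$$G(\bar w+te)=G(\bar w)-t+t^2/2.$$
Every element of $\partial G(\bar w)$ therefore has $e$-component $-1$.

In $\Phi_1(\bar w)$, the piece $*$ lies at least $\frac12-\frac1{100}$ below the piece $(0,0)$. All other pieces have slope $p\ge0$ along $e$. Hence $t\mapsto H(\bar w+te)$ is nondecreasing near 0, and every element of $\partial H(\bar w)$ has nonnegative $e$-component. We conclude that $\operatorname{dist}(\partial G(\bar w),\partial H(\bar w))\ge1$, so (C3) fails. ∎

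#### 3.3.2 Arbitrary weights on the last $n_k$ samples

*Proof of Theorem 2(a).* In stage $r$, put $\varepsilon_r=1/(16\sqrt N)$. The strategy resets whenever account 0 is full with value at least 3. Outside resets, it acts as follows.

- If $0<s<1$, it keeps both labels.
- If an account is full with value $V$, it keeps that label and gives $(V+\varepsilon_r,0)$ to the empty account.

Between resets the level never decreases. It stays in $[-2,4)$, so the strategy is legal.

For $r\ge1$, cut $E_r$ into segments of length $32N$ and discard the remainder. Let $B^+$ and $B^-$ be the second and fourth quarters of a segment, and put $X^\pm=\sum_{k\in B^\pm}\xi_k$.

Since $n_k<8N$, the variable $X^+$ involves only the $16N$ samples of the first half of the segment, and $X^-$ only those of the second half. In each, the coefficients sum to $8N$, so the variance is at least $4N$. Call the segment *good* if $X^+\ge\sqrt N$ and $X^-\le-\sqrt N$. Different segments are good independently, each with probability at least $(3/32)^2$ by (P2). Since $\sum_r|E_r|N^{-3/2}=\infty$, it follows that

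$$\sum_r\varepsilon_r\cdot\#\{\text{good segments in }E_r\}=\infty\quad\text{almost surely}.\tag{9}$$

Consider a stage without resets. During its first good segment, $s$ reaches 0 or 1. Otherwise the difference of values in (8) would be constant, and, according to its sign, $s$ would move by more than 1 during $B^+$ or during $B^-$. From then until the end of the stage, the two values differ by exactly $\varepsilon_r$.

In each later good segment of this stage, $s$ reaches 1 during $B^+$. Otherwise (8) would increase $s$ by at least $\sqrt N-8N\varepsilon_r=\sqrt N/2>1$. Likewise, $s$ reaches 0 during $B^-$. Each such segment therefore raises the level by at least $\varepsilon_r$.

If there were only finitely many resets, (9) and $\sum_r\varepsilon_r<\infty$ would make the level unbounded. So there are infinitely many almost surely, and Lemma 2 applies. ∎

#### 3.3.3 Forgetting rules and the sliding window

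For $k<k'$, put
$$\pi(k,k')=\Big(\sum_{i\le k}(a_{k,i}-a_{k',i})^2\Big)^{1/2}.$$
This is the standard deviation of the part of $\xi_k-\xi_{k'}$ that is known at time $k$.

A *slot* of stage $r$ is a pair $(k,k')$ with $\ell\le k'-k\le N^{9/10}$ and $\{k,\dots,k'+\ell\}\subset E_r$. It occupies the rounds $k+1,\dots,k'+\ell$.

**Lemma 3.** *There is a constant $K$, depending only on $A$, with the following property. Suppose that (W1) holds and that some family of slots, occupying disjoint sets of rounds, satisfies*
$$\sum_{(k,k')}\big(\pi(k,k')-K/\ell\big)_+=\infty,$$
*where $\ell$ refers to the stage of the slot. Then some strategy resets infinitely often almost surely.*

*Proof.* We work in stages $r\ge r_0$, with $r_0$ large.

**1. Oscillation of the noise.** Let $j<j'$ lie in $E_r$. By (W1), the vector $a_{j',\cdot}-a_{j,\cdot}$ has entries bounded by $A/N$ in absolute value, and these absolute values sum to at most $2A(j'-j)/N$. With (P2), this gives

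$$|\xi_{j'}-\xi_j|\le\frac{2A(j'-j)}N,\qquad\mathbb E(\xi_{j'}-\xi_j)^4\le\frac{12A^4(j'-j)^2}{N^4}.\tag{10}$$

For $\{k,\dots,k+\ell\}\subset E_r$, let $O_k=\max_{0\le j\le\ell}|\xi_{k+j}-\xi_k|$. Each $\xi_{k+j}-\xi_k$ is a sum of at most one dyadic increment of each length $2^i\le\ell$. There are $\ell2^{-i}$ increments of length $2^i$, so

$$\mathbb E\,O_k\le\sum_{2^i\le\ell}\big(\ell2^{-i}\cdot12A^44^iN^{-4}\big)^{1/4}\le C\sqrt\ell/N=C/\ell.\tag{11}$$

**2. A round trip.** Suppose that account 0 is full at the start of a slot $(k,k')$, with value $V\in[-3,3)$. Keep its label. In rounds $j=k+1,k+2,\dots$, until $s=1$, give account 1 the label $(V+\xi_k,p_j)$. Here $p_j$ is the least element of $\Pi$ with
$$\frac{p_j^2}6\ge\frac2\ell+\max_{k\le i<j}|\xi_i-\xi_k|.$$

For large $r$, (10) shows that the right side is at most $1/6$ for $j\le k+\ell$. It also shows that $\xi$ changes by at most $1/\ell$ per round. Hence $p_j$ exists and $p_{j+1}\in\{p_j,2p_j\}$, so these choices are legal.

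The increment in (8), before projection, is $\xi_j-\xi_k+p_j^2/6\ge1/\ell$. Thus account 1 is full after at most $\ell$ rounds. By the minimality of $p_j$, its value $V'$ satisfies
$$V+\xi_k-4(2/\ell+O_k)\le V'\le V+\xi_k.$$

Idle until the end of round $k'$. Then move the mass back in the same way, giving account 0 the labels $(V'-\xi_{k'},p_j)$, with $k'$ replacing $k$ in the definition of $p_j$. The increment in (8) is now at most $-1/\ell$, so account 0 is full by the end of the slot.

All the first coordinates $b$ used in the two transfers lie in $(-6,5)$. The round trip changes the level by at least
$$\xi_k-\xi_{k'}-W,\qquad\text{where } W=16/\ell+4O_k+4O_{k'}.$$
By (11), we can fix $K=K(A)\ge2$ such that $\mathbb EW\le K/(8\ell)$.

**3. When to make the trip.** Write $\xi_k-\xi_{k'}=D-M$, where
$$D=\sum_{i\le k}(a_{k,i}-a_{k',i})Z_i,\qquad M=\sum_{k<i\le k'}a_{k',i}Z_i.$$
By (W1), a sample with $a_{i,i}=0$ never receives weight. The other samples up to time $k$ can be recovered recursively from $\xi_1,\dots,\xi_k$. The player therefore knows $D$ in round $k+1$.

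To *play* the slot means to make the round trip if $D>0$ and to idle otherwise. This changes the level by at least
$$X=D_+-\mathbf 1_{\{D>0\}}M-W.$$
By (10), $X\ge-CN^{-1/10}$ for every history.

Discard the slots with $\pi<K/\ell$. Since $M$ is centered and independent of $D$, (P2) gives, for the remaining slots,
$$\mathbb EX\ge\pi/4-K/(8\ell)\ge\pi/8.$$

Since $\pi\le1$, we can discard further slots so that the sum $\Sigma_r$ of $\pi$ over stage $r$ satisfies $\Sigma_r\le2$, while still $\sum_r\Sigma_r=\infty$. Stage $r$ then has at most $\ell$ slots. They occupy at most $2N^{5/3}$ rounds.

**4. Concentration.** Number the slots of stage $r$ in time order, with corresponding quantities $X_1,X_2,\dots$ and $\pi_1,\pi_2,\dots$. We claim that almost surely, for all large $r$ and all $J$,

$$X_1+\dots+X_J\ge\tfrac18(\pi_1+\dots+\pi_J)-N^{-1/10}.\tag{12}$$

Let $\omega_i=\sum_j|a_{j,i}-a_{j-1,i}|$, summed over the occupied rounds $j$ of the stage. A weight rises at most once and then decreases, so $\omega_i\le2A/N$. Also $\sum_i\omega_i\le2N^{5/3}\cdot2A/N$. Hence $\sum_i\omega_i^2\le8A^2N^{-1/3}$.

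Flipping $Z_i$ changes the sum of $D_+-W$ over the first $J$ slots by at most $10\omega_i$. The sum of $\mathbf 1_{\{D>0\}}M$ over these slots consists of at most $2N^{5/3}$ martingale differences, each bounded by $A/N$. Applying (P1) to both sums shows that (12) fails for a given $J$ with probability at most $4\exp(-cN^{2/15})$. A union bound over $J\le\ell$ and the Borel–Cantelli lemma prove the claim.

**5. The strategy.** Idle before stage $r_0$ and outside the slots. At the start of a slot, use the first of the following rules that applies.

- If the level is at least 3, reset, and idle for the rest of the stage.
- If the level is more than $N^{-1/10}$ below its value at the start of the stage, idle for the rest of the stage.
- Otherwise, play the slot.

Apart from resets, the level between slots is never more than $CN^{-1/10}$ below its value at the start of the stage. Choose $r_0$ so that these bounds sum to at most 1. The level is $-2$ initially and after every reset, so it is at least $-3$ at the start of every slot. The strategy is therefore legal for every history.

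Suppose that (12) holds for all large $r$ and that there are only finitely many resets. In late stages the first rule never applies. By (12) and induction on $J$, neither does the second. Each late stage then raises the level by at least $\Sigma_r/8-N^{-1/10}$. The level tends to infinity, so the first rule does apply, which is a contradiction. ∎

*Proof of Theorem 2(b).* For large $r$, let $T=\lfloor N^{9/10}\rfloor$ and $J=\lceil8AN/T\rceil$. Cut $E_r$ into segments of length $11AN$ and discard the remainder. In a segment starting at $k_0$, put $k_j=k_0+jT$. The pairs $(k_{j-1},k_j)$, $1\le j\le J$, are slots inside the segment. Those with $j$ of the same parity occupy disjoint rounds.

The set $I=\{i:k_0-An_{k_0}<i\le k_0\}$ has at most $8AN$ elements. By (W2), it has weight at least $2/3$ at time $k_0$. It has weight at most $1/3$ at time $k_J$, because $k_J-An_{k_J}\ge k_0$. The triangle and Cauchy–Schwarz inequalities in $\mathbb R^I$ give
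$$\sum_{j=1}^J\pi(k_{j-1},k_j)\ge\Big(\sum_{i\in I}(a_{k_0,i}-a_{k_J,i})^2\Big)^{1/2}\ge\frac1{3\sqrt{8AN}}.$$

Keep the parity class with the larger sum. Since $JK/\ell=O(N^{-17/30})=o(N^{-1/2})$, each segment contributes at least $cN^{-1/2}$ to the series in Lemma 3. Stage $r$ thus contributes at least $c|E_r|N^{-3/2}-CN^{-1/2}$. The series diverges, and Lemmas 3 and 2 apply. ∎

*Proof of Theorem 2(c).* Fix an integer $\Lambda\ge128(K+1)^2$. Cut $E_r$ into segments of length $(\Lambda+2)\ell$ and discard the remainder. In a segment starting at $k$, take $k'=k+\Lambda\ell$. For large $r$, the pair $(k,k')$ is a slot.

Discard the slots with $n_{k'}-n_k>\Lambda\ell/2$. The memory grows by less than $7N$ during the stage, so at most $14N^{1/3}$ slots are discarded.

In a remaining slot, at least $\Lambda\ell/2$ indices satisfy $k-n_k<i\le k'-n_{k'}$. They are all at most $k$, since $k'-k\le n_{k'}$. Each has weight greater than $1/(8N)$ at time $k$ and weight zero at time $k'$. Hence
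$$\pi(k,k')\ge\frac{\sqrt{\Lambda\ell/2}}{8N}\ge\frac{K+1}\ell.$$
The contribution of stage $r$ to the series in Lemma 3 is at least
$$\frac1\ell\Big(\frac{|E_r|}{(\Lambda+2)\ell}-1-14N^{1/3}\Big)\ge c|E_r|N^{-4/3}-CN^{-1/3}.$$
The series diverges, and Lemmas 3 and 2 apply. ∎

**Remark 1.** (i) For a forgetting rule with $n_k=\lceil k^\gamma\rceil$, $0<\gamma<1$, step 3 of the proof of Theorem 1 shows that $G_k\to G$ and $H_k\to H$ uniformly, almost surely. The failure in Theorem 2 thus occurs although the sampled problems converge to the true one.

(ii) The counterexamples depend on the weights, use a prescribed starting point and rely on exact arithmetic. They give no lower bound for particular models such as principal component analysis. They also do not cover methods that average old subgradients or surrogates.

## 4 Applications: the adaptive ability of Online Stochastic DCA

Call a choice of weights *safe* if Algorithm 1 satisfies (C3) almost surely for every problem under Assumption 1 and every starting point. Theorems 1 and 2 give the following exact conditions.

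**Corollary 1.** *The sliding window is safe if and only if $\sum_kn_k^{-4/3}<\infty$. A gradual forgetting rule is safe if and only if $\sum_kn_k^{-3/2}<\infty$. Both statements remain true with (C1) or (C2) in place of (C3).*

We now compare with osDCA, whose $j$-th batch we take of size $\nu_j=\lceil j^q\rceil$, $q>0$. Under Assumption 1, [1, Theorem 1] gives (C1)–(C3) if $\sum_j\nu_j^{-\alpha}<\infty$ for some $\alpha<1/2$, that is, if $q>2$. When $G$ is used exactly, [1, Theorem 2] requires only $\sum_j1/\nu_j<\infty$, that is, $q>1$. After $k$ samples, the last completed batch lies among the most recent $O(k^{q/(q+1)})$ samples.

**Corollary 2.** *Let $1/2<\gamma\le2/3$. Under Assumption 1, osDCA with exact $G$ and $q=\gamma/(1-\gamma)$ satisfies (C1)–(C3) almost surely, using only the last $O(k^\gamma)$ samples. In contrast, no weights supported on the last $O(k^\gamma)$ samples are safe, and no forgetting rule with memory $O(k^\gamma)$ is safe. This holds even among problems whose first component is deterministic.*

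*Proof.* The first assertion is [1, Theorem 2], since $q>1$. For weights supported on the last $O(k^\gamma)$ samples, apply Theorem 2(a) with $n_k=\min\{k,\lceil Ck^{2/3}\rceil\}$ and $C$ large. For forgetting rules, apply Theorem 2(b). ∎

The simplest way to avoid waiting in osDCA is to keep iterating on the last completed batch, once per arriving sample. For this variant, the range $q>2$ of [1, Theorem 1] cannot be enlarged.

**Corollary 3.** *Let $a_{k,\cdot}$ be uniform on the last batch completed by time $k$, with batch sizes $\lceil j^q\rceil$, $q>0$. These weights are safe if and only if $q>2$.*

*Proof.* For $q\le2$, the weights are supported on the last $O(k^{2/3})$ samples, and Corollary 2 applies.

Let $q>2$. By (2),
$$Y_k\le Y_{k-1}-\tfrac\rho2d_k^2+\|F_k-F_{k-1}\|_\infty.$$
The function $F_k$ changes only when a batch is completed. Lemma 1 therefore gives $\sum_k\mathbb E\|F_k-F_{k-1}\|_\infty\le C\sum_j\nu_j^{-1/2}<\infty$. Hence, almost surely, $Y_k$ converges and $\sum_kd_k^2<\infty$. Applying (P1) batch by batch gives the uniform convergence of $G_k$ and $H_k$. Step 3 of the proof of Theorem 1 now yields (C3). ∎

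The table summarizes the results for memory of order $k^\gamma$, $0<\gamma<1$.

| Scheme | Iterations | Guarantee (C1)–(C3) |
|---|---|---|
| osDCA with exact $G$ [1] | one per batch | holds if $\gamma>1/2$ |
| Reuse of the last batch | one per sample | holds if and only if $\gamma>2/3$ |
| Exponential or triangular weights | one per sample | holds if and only if $\gamma>2/3$ |
| Sliding window | one per sample | holds if and only if $\gamma>3/4$ |

The experiments in [1] use batch sizes $j^2$ and $j^3$, which correspond to $\gamma=2/3$ and $\gamma=3/4$. Replacing either schedule by a sliding window of comparable length loses the general guarantee.

## 5 Conclusion

We have determined how quickly stochastic DCA can forget when it iterates once per sample with recomputed subgradients, under Assumption 1. Across all forgetting rules, the weakest sufficient condition is $\sum_kn_k^{-3/2}<\infty$, and the strongest one ever needed is $\sum_kn_k^{-4/3}<\infty$. Exponential forgetting and the sliding window attain these two extremes. Tapering a window is enough to pass from the second condition to the first.

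The adaptive advantage suggested in [1] is therefore real in the worst case, at least when $G$ is known exactly. Corollary 3 shows that it is lost if the algorithm keeps iterating while the next batch arrives. We leave open the exact condition for each individual rule between the two extremes, and the thresholds for smooth or semialgebraic data.

## References

[1] H. A. Le Thi, H. P. H. Luu, T. Pham Dinh. Online stochastic DCA with applications to principal component analysis. arXiv:2108.02300, 2021.

[2] H. A. Le Thi, V. N. Huynh, T. Pham Dinh, H. P. H. Luu. Stochastic difference-of-convex-functions algorithms for nonconvex programming. *SIAM J. Optim.* 32, 2022. arXiv:1911.04334.

[3] Y. Ye, Y. Cui, J. Wang. An online adaptive sampling algorithm for stochastic difference-of-convex optimization with time-varying distributions. *ICML*, PMLR 267:71959–71978, 2025.

[4] A. D. Nguyen, A. Yurtsever, S. Sra, K.-C. Toh. Improved rates for stochastic variance-reduced difference-of-convex algorithms. arXiv:2509.11657, 2025.

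[5] E. M. Chayti, M. Jaggi. Stochastic difference-of-convex optimization with momentum. *Trans. Mach. Learn. Res.*, 2026. arXiv:2510.17503.

[6] J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. *NIPS*, 2013.

[7] H. Lyu. Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. arXiv:2201.01652, 2022.

[8] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[9] A. Daniilidis, D. Drusvyatskiy. Pathological subgradient dynamics. *SIAM J. Optim.* 30, 2020.

[10] R. Ríos-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. *Math. Oper. Res.* 47, 2022.

[11] M. Beiglböck, W. Schachermayer, B. Veliyev. A direct proof of the Bichteler–Dellacherie theorem and connections to arbitrage. *Ann. Probab.* 39, 2011.

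[12] P. Cheridito. Gaussian moving averages, semimartingales and option pricing. *Stochastic Process. Appl.* 109, 2004.

[13] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

[14] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 1936.

[15] T. Pham Dinh, H. A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. *Acta Math. Vietnam.* 22, 1997.

[16] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, Cambridge University Press, 1989.

[17] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, third edition. Springer, 1999.
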